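# Learning All Preference Probabilities When Judges Agree on the Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Strong Stochastic Transitivity and the Stochastic Triangle Inequality, estimating all pairwise probabilities of $n$ elements to accuracy $\epsilon$ takes $\Theta(n\log n/\epsilon^3)$ adaptive comparisons for large $n$. This is $1/\epsilon$ times the cost of ranking. We ask how much of this overhead further linear axioms can remove without excluding the Bradley–Terry–Luce model. A quadrangle inequality lowers the cost to $\Theta(n\log n/\epsilon^{5/2})$, and no such axioms go lower. Under a natural closure condition, finitely many axioms that do not imply this inequality save only a constant factor. The new rate covers every population of Bradley–Terry–Luce or Thurstone judges who share a ranking. The remaining overhead is caused by disagreement about strengths. One judge with an unknown concave link has exponent $2$, while two judges with a known link and a known common ranking can already force exponent $5/2$.

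## 1. Introduction

### 1.1. Background and motivation

A ranking tells us which of two elements is more likely to win. Forecasting and simulation also require the probability of that win. Falahatgar et al. (2018) showed that two axioms, strong transitivity and a triangle inequality, allow all of these probabilities to be learned from near-linearly many comparisons. Their bound is tight for the two axioms, but it grows as $\epsilon^{-3}$, whereas ranking grows as $\epsilon^{-2}$.

Once the ranking is fixed, both axioms are linear inequalities. They therefore survive pooling: if each comparison is answered by a random judge, and the judges share a ranking and obey the axioms, then so does the crowd. Parametric models lack this property.

The standard models satisfy many other linear inequalities, and all of those survive pooling too. Is the exponent $3$ the true price of allowing a crowd, or does it come from keeping only two of the inequalities? We show that the true price is $5/2$, and that a single further axiom attains it.

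### 1.2. Notation and problem formulation

There are $n\ge2$ elements. A comparison of $x$ and $y$ returns $x$ with unknown probability $p_{x,y}=1-p_{y,x}$, independently of the past. Put $\tilde p_{x,y}=p_{x,y}-\frac12$. Every model we consider has an unknown order $a_1\succ\dots\succ a_n$ for which

$$d(i,j)\stackrel{\rm def}{=}2\tilde p_{a_i,a_j}\in[0,1]\quad(i\le j),\qquad d(i,i)=0.$$

The following axioms range over all $i\le j\le k\le l$.

- *Strong Stochastic Transitivity (SST):* $d(i,k)\ge d(i,j)$ and $d(i,k)\ge d(j,k)$.
- *Stochastic Triangle Inequality (STI):* $d(i,k)\le d(i,j)+d(j,k)$.
- *Stochastic Quadrangle Inequality (SQI):* $d(i,l)-d(j,l)\le d(i,k)-d(j,k)$.

SQI says that the difference between two elements does not become more visible when an opponent below both is replaced by a still weaker one. Its case $j=k$ is STI.

A *link* is a concave nondecreasing function $F:[0,\infty)\to[0,1]$ with $F(0)=0$. A *judge* is a model $d(i,j)=F(x_j-x_i)$, where $x_1\le\dots\le x_n$ are negated utilities. The Bradley–Terry–Luce (BTL) link is $\tanh(x/2)$, and the Thurstone link is $2\Phi(x)-1$. A *panel* is a finite convex combination of judges with the same order. Their utilities and links may differ, and the learner is not told which judge answers.

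To *stack* models is to place them one above another, with $d=1$ between elements of different models.

An algorithm *learns* a class with $T$ comparisons if, on each model of the class, it makes at most $T$ adaptive comparisons and with probability $\ge1-\delta$ estimates every $p_{x,y}$ within $\epsilon$. Throughout, $\delta\le1/4$ and $\epsilon\le1/100$.

### 1.3. Related work

Falahatgar et al. (2018) proved that learning under SST+STI takes $\Theta(n\min(n,1/\epsilon)\epsilon^{-2}\log n)$ comparisons when $\delta\ge1/n$. We use their ranking theorem and follow their plan of ranking first and then sampling selected pairs. Without STI, even ranking needs $\Omega(n^2)$ comparisons (Falahatgar et al., 2017). Shah et al. (2016) studied non-adaptive estimation under SST in squared error.

Chierichetti et al. (2026) showed that one BTL model can be learned with $\Theta(n\log n/\epsilon^2)$ comparisons, including its choice probabilities on larger sets. Chierichetti et al. (2018) studied parameter recovery for mixtures of two such models. Jin et al. (2020) considered judges who share utilities but differ in accuracy. With BTL or Thurstone noise, such a population is a single judge in our sense. For general panels, the best earlier bound we know is the one inherited from SST+STI.

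SQI is a Monge condition and is one of the two inequalities defining Kalmanson matrices. Çela et al. (2016) described matrices that are both Robinson and Kalmanson through cut matrices. Our Lemma 1 is essentially a probabilistic form of that description. Hütter et al. (2019) estimated Monge matrices non-adaptively in squared error.

Castiglioni et al. (2026) uniformly approximated multivariate distribution functions from one-bit queries at rate $\epsilon^{-3}$, up to logarithms. The squares in our Lemma 6 encode bivariate distribution functions, so theirs is the closest result to that lemma. Our bound is weaker on large squares. However, it loses no logarithm at side length $\epsilon^{-1/2}$, which dominates the total cost, and it tolerates the bias left by imperfect ranking.

## 2. New results and Outline

**Axioms** We ask two questions about linear axioms. 1a) Can an axiom satisfied by the standard models improve on $\epsilon^{-3}$? 1b) Which axioms do so, and by how much?

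1a) Yes. SST+SQI describes exactly the closure of the BTL panels (Section 3). Theorems 3 and 7 in Section 4 show that its complexity is

$$\Theta\Big(\frac{n\min(n,\epsilon^{-1/2})}{\epsilon^2}\log\frac n\delta\Big).$$

1b) Add to SST+STI any finite set of linear laws that hold for BTL, keeping the class closed under stacking. By Theorem 8 in Section 5, either the result is exactly SST+SQI, or the order of the complexity does not change.

**Judges** We then ask where the remaining overhead comes from. 2a) Is it caused by not knowing the link? 2b) Does it require many judges?

Section 6 answers both in the negative. 2a) One judge with an unknown link has exponent $2$ (Theorem 9). 2b) Two judges with a fixed known link can have exponent $5/2$, and two BTL judges have exponent at least $7/3$ (Theorem 10).

| Model | Comparisons divided by $n\log n$ | Source |
|---|---|---|
| One BTL judge | $\Theta(\epsilon^{-2})$ | Chierichetti et al. (2026) |
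| One judge, unknown link | $\mathcal O(\epsilon^{-2}\log\frac1\epsilon)$ | Section 6 |
| Two BTL judges | $\Omega(\epsilon^{-7/3})$, $\mathcal O(\epsilon^{-5/2})$ | Sections 4, 6 |
| Two judges, trapezoidal link | $\Theta(\epsilon^{-5/2})$ | Sections 4, 6 |
| BTL panels, all panels, SST+SQI | $\Theta(\epsilon^{-5/2})$ | Section 4 |
| Every other class in 1b | $\Theta(\epsilon^{-3})$ | Section 5 |
| SST+STI | $\Theta(\epsilon^{-3})$ | Falahatgar et al. (2018) |

*Table 1.* Cost of finding all $p_{x,y}$ for small $\epsilon$, $n\ge\epsilon^{-2}$ and constant $\delta$.

**Interpretation** Any class that contains BTL and is closed under pooling contains the BTL panels. Hence $5/2$ is the best exponent for every such class, however it is axiomatized. Counting parameters does not explain this exponent. Two judges have only $2n$ utilities, but they can use them to change one probability while leaving all the others exactly as they were.

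## 3. Panels and SQI

For a real array $d$ with zero diagonal, let $M(i,j)=1-d(i,j)$ for $1\le i\le j\le n$, and let $M(0,\cdot)=M(\cdot,n+1)=0$. The *mass* of an interval $[l,r]\subseteq[n]$ is

$$\mu(l,r)=M(l,r)-M(l-1,r)-M(l,r+1)+M(l-1,r+1).$$

Telescoping gives

$$1-d(i,j)=\sum_{l\le i,\ r\ge j}\mu(l,r).\tag{1}$$

Lemma 1 shows that SST and SQI capture every linear consequence of the BTL model. Its proof is in Appendix A.

**Lemma 1.** *Every panel satisfies SST and SQI. Moreover, the following are equivalent.*

1. *$d$ takes values in $[0,1]$ and satisfies SST and SQI.*
2. *All masses are nonnegative.*
3. *$d(i,j)$ is the probability that a random partition of $[n]$ into intervals separates $i$ from $j$.*
4. *$d$ is a limit of BTL panels.*

Concatenating partitions shows that SST+SQI is closed under stacking.

## 4. Finding pairwise probabilities for SST+SQI

### 4.1. Lower Bound

All our lower bounds embed $G$ independent testing problems, each with one null state and $N$ alternatives. Lemma 2 bounds their joint cost by a change of measure, a standard method in bandit problems (Kaufmann et al., 2016). Here $\mathrm{kl}$ is the Bernoulli relative entropy.

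**Lemma 2.** *Let $P_\theta$, $\theta\in\{0,\dots,N\}^G$, be limits of models in a class, any two of which differ by more than $2\epsilon$ in some probability. Suppose that each $p_{x,y}$ either does not depend on $\theta$, or is a function $p_{x,y}(\theta_g)\in(0,1)$ of one coordinate satisfying*

$$\frac1N\sum_{c=1}^N\mathrm{kl}\big(p_{x,y}(0),p_{x,y}(c)\big)\le\kappa.$$

*Then learning the class requires at least $\frac{G}{54\kappa}\ln\frac G\delta$ comparisons.*

A block of $m$ elements has about $m^2$ intervals, and we can give each a mass of order $m^{-2}$. When $m$ is a small multiple of $\epsilon^{-1/2}$, this leaves room to move each entry independently by order $\epsilon$. Stacking such blocks gives Theorem 3. Both proofs are in Appendix B.

**Theorem 3.** *Learning BTL panels, and hence SST+SQI, requires $\Omega\big(n\min(n,\epsilon^{-1/2})\epsilon^{-2}\log\frac n\delta\big)$ comparisons, even if the order is known.*

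### 4.2. Upper Bound

For $n<16$ we sample every pair, so assume $n\ge16$. Fix an accuracy $\eta\in(0,1)$. The proofs for this subsection are in Appendix C.

#### 4.2.1. Queries

We first list the elements so that each behaves almost like the true occupant of its position.

**Lemma 4.** *Under SST+STI, $\mathcal O(n\eta^{-2}\log\frac n\delta)$ comparisons suffice to find, with probability $\ge1-\delta/2$, a listing $z_1,\dots,z_n$ with $|2\tilde p_{z_i,z_j}-d(i,j)|\le\eta/2$ for all $i\le j$.*

A *query* to $(i,j)$ compares $z_i$ and $z_j$ a total of $\mathcal O(\eta^{-2}\log\frac n\delta)$ times and returns the empirical value of $2\tilde p_{z_i,z_j}$. Answers are stored, and a diagonal query returns $0$.

By Hoeffding's inequality and a union bound, with probability $\ge1-\delta$ Lemma 4 succeeds and every answer is within $\eta$ of $d(i,j)$. We analyze our algorithms on this event, and halt them if they exceed the resulting budget. Note that queries approximate the exactly ordered array $d$, so the axioms apply to it without error terms.

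#### 4.2.2. MONO-FIT

MONO-FIT is the usual bisection for a monotone function $f$ on $[b]$ whose values can be obtained within $\zeta$.

**Algorithm 1** MONO-FIT

```
1: inputs: monotone function f on [b], accuracy ζ
2: evaluate f̂(1) and f̂(b), and process [1,b]
3: to process [l,r]:
4:   if r − l ≤ 1 or |f̂(l) − f̂(r)| ≤ 3ζ then
5:     assign f̂(l) to all points strictly between l and r
6:   else
7:     evaluate f̂(m) at m = ⌊(l+r)/2⌋; process [l,m] and [m,r]
```

**Lemma 5.** *If $|f(b)-f(1)|\le v$, then MONO-FIT recovers $f$ within $4\zeta$ from at most $\min\big(b,\ 2+7(v/\zeta)^{3/4}b^{1/4}\big)$ evaluations.*

#### 4.2.3. SQUARE-FIT

Let $L$ and $R$ be adjacent index intervals of size $b$, with $L$ first. By SQI, the difference of two rows of the square $L\times R$ is monotone. If the rows start close together, this difference has small variation and is cheap to learn. SQUARE-FIT learns a few rows directly and reaches the others through two layers of differences.

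**Algorithm 2** SQUARE-FIT

```
1: inputs: intervals L, R of size b, accuracy η
2: w = η^(−1/2), t = b/w
3: if t ≤ 1 then query all of L × R and return
4: φ̂ ← MONO-FIT(d(·, min R) on L, η)
5: τ_1 = t^(1/6)/w,  τ_2 = max(η, t^(−1/2)/w),  τ_3 = η
6: for k = 1, 2, 3 do
7:   group the rows i by ⌊φ̂(i)/τ_k⌋ and pick one row per group
8:   N_k = the picked rows;  r_k(i) = the row picked from i's group
9: for i in N_1 do E_1(i,·) ← MONO-FIT(d(i,·), η)
10: for k = 2, 3 and i in N_k do
11:   i' = r_(k−1)(i)
12:   E_k(i,·) ← E_(k−1)(i',·) + MONO-FIT(d(i,·) − d(i',·), 2η)
13: return E_3(r_3(i),·) as the estimate of each row i
```

**Lemma 6.** *Under SST+SQI, SQUARE-FIT recovers $d$ on $L\times R$ within $29\eta$ using $\mathcal O\big(w^2\min(t^2,t^{7/8})\big)$ queries.*

#### 4.2.4. Full Algorithm

QUAD-PROB sets $\eta=\epsilon/15$ and finds the listing of Lemma 4. It rounds the number of indices up to a power of two, reading every index above $n$ as $n$. For each dyadic interval, it runs SQUARE-FIT on the two halves. It then estimates $\tilde p_{z_i,z_j}$ by half the estimate of $d(i,j)$.

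By Lemma 6, the cost per element peaks at side length $b\approx\epsilon^{-1/2}$ and decays geometrically on both sides.

**Theorem 7.** *QUAD-PROB learns SST+SQI, and hence all panels, with $\mathcal O\big(n\min(n,\epsilon^{-1/2})\epsilon^{-2}\log\frac n\delta\big)$ comparisons.*

## 5. Other linear laws

A *linear law* is an inequality

$$c_0+\sum_{1\le s<t\le k}c_{s,t}\,d(i_s,i_t)\ge0,$$

imposed for all $i_1\le\dots\le i_k$. Indices may repeat, so a law remains true when an element is duplicated. SST consists of two linear laws, and STI and SQI are one each.

A law satisfied by BTL is a nonnegative combination of masses. We show that either repeating indices isolates the quadrangle inequality, or the law has enough slack to permit independent perturbations on blocks of size $\Omega(1/\epsilon)$. The proof is in Appendix D.

**Theorem 8.** *Let $\mathcal C$ be defined by SST, STI and finitely many further linear laws, each satisfied by all BTL models.*

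1. *If the laws imply SQI, then $\mathcal C$ is exactly SST+SQI.*
2. *Otherwise, for all sufficiently small $\epsilon$, learning $\mathcal C$ takes $\Theta\big(n\min(n,1/\epsilon)\epsilon^{-2}\log\frac n\delta\big)$ comparisons whenever $n\le1/\epsilon$. If $\mathcal C$ is closed under stacking, this holds for every $n$.*

*The constants and the threshold on $\epsilon$ depend only on the laws.*

For example, add a slack of $\lambda\,d(i,j)$ to the right side of SQI. Together with SST and STI, this gives a class that is closed under stacking and does not imply SQI. Thus any fixed $\lambda>0$ returns the exponent to $3$.

## 6. One judge and two judges

### 6.1. Upper bound for one judge

For one judge and $i\le m\le j$, the entry $d(i,j)$ is a Lipschitz function of $d(i,m)$ and $d(m,j)$. This function is the same throughout the array, so we need to tabulate it only once. The proof is in Appendix E.1.

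**Theorem 9.** *One judge with unknown link and utilities can be learned with $\mathcal O\big((n\log\frac1\epsilon+\epsilon^{-2})\epsilon^{-2}\log\frac n\delta\big)$ comparisons.*

### 6.2. Lower bound for two judges

Let two equally likely judges place element $i$ at $y_i+hv_i$ and $y_i-hv_i$. The panel then depends on the offsets $v_i$ only through the distances $|v_i-v_j|$.

Take two groups $A$ and $B$, with offsets $0$ and $1$. Move the offset of one $\alpha\in A$ to $2$ and that of one $\beta\in B$ to $-1$. Every distance between the groups stays $1$, except that of $(\alpha,\beta)$, which becomes $3$. The learner must therefore search $A\times B$ for one pair, unless comparisons inside the groups reveal $\alpha$ or $\beta$. Those comparisons reveal little if the link is nearly linear at $0$.

They reveal nothing for the *trapezoidal link*

$$F_*(x)=\begin{cases}x/2,&0\le x\le1,\\ x/2-(x-1)^2/8,&1\le x\le3,\\ 1,&x\ge3.\end{cases}$$

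This link arises when the noise in a utility difference is a sum of independent uniforms on $[-1,1]$ and $[-2,2]$. The proof of Theorem 10 is in Appendix E.2.

**Theorem 10.** *Let $\epsilon$ be sufficiently small and $n\ge1/\epsilon$. Consider panels of two equally likely judges with the same known link and a known common order. Learning them takes $\Theta(n\epsilon^{-5/2}\log\frac n\delta)$ comparisons for the trapezoidal link, and $\Omega(n\epsilon^{-7/3}\log\frac n\delta)$ comparisons for the BTL or Thurstone link.*

## 7. Conclusion

We determined, up to constants, the cost of learning all pairwise probabilities from judges who share a ranking. The quadrangle inequality yields exponent $5/2$, and within the setting of Theorem 8 no other linear axiom improves on $3$. Two judges can be as hard as any number.

Two gaps remain. We do not know the exact exponent for two BTL judges, which lies in $[7/3,5/2]$. We also do not know whether the factor $\log\frac1\epsilon$ in Theorem 9 is needed, or how small its additive term can be made.

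## A. Proof for Lemma 1

A judge satisfies SST because $F$ is nondecreasing. It satisfies SQI because $F(x+y)-F(y)$ is nonincreasing in $y$. Both axioms are preserved by convex combinations and limits. This proves the first claim and $4\Rightarrow1$.

$1\Rightarrow2$. If $1<l\le r<n$, then

$$\mu(l,r)=d(l-1,r)+d(l,r+1)-d(l,r)-d(l-1,r+1)\ge0$$

by SQI. For $r<n$ we have $\mu(1,r)=d(1,r+1)-d(1,r)\ge0$ by SST, and similarly $\mu(l,n)\ge0$ for $l>1$. Finally, $\mu(1,n)=1-d(1,n)\ge0$.

$2\Rightarrow3$. On the vertices $0,\dots,n$, give the arc $l-1\to r$ weight $\mu(l,r)$. By (1) with $j=i$, the total weight from $\{0,\dots,i-1\}$ to $\{i,\dots,n\}$ is $1$ for every $i$. The weights thus form an acyclic unit flow from $0$ to $n$, which is a convex combination of paths. Each path is a partition into intervals, and $[l,r]$ is a part with probability $\mu(l,r)$. By (1), $i$ and $j$ share a part with probability $1-d(i,j)$.

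$3\Rightarrow4$. For each partition, take the BTL judge who places its $s$-th part at position $sK$, and let $K\to\infty$. ∎

## B. Lower bound for SST+SQI

### B.1. Proof for Lemma 2

Take a learner with budget $T$, and round its output to the nearest $P_\theta$ in the maximum norm. On models of the class close enough to $P_\theta$, the result $\hat\theta$ equals $\theta$ with probability $\ge1-\delta$. Since the budget is finite, this probability is continuous in the model. Hence the same guarantee holds on $P_\theta$.

Draw the coordinates of $\theta$ independently, equal to $0$ with probability $1/2$ and to each other value with probability $1/(2N)$. If $\theta_g=0$, let $\theta^{g,c}$ be $\theta$ with coordinate $g$ changed to $c$. Let $\Lambda_{g,c}$ be the log-likelihood ratio of the transcript under $\theta$ against $\theta^{g,c}$.

The events "the truth is $\theta^{g,c}$ and the output is $\theta$" are disjoint errors. The prior weight of $\theta^{g,c}$ is $1/N$ times that of $\theta$. Changing measure gives

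$$\delta\ge\mathbb E\Big[\mathbf 1_{\hat\theta=\theta}\sum_{g:\theta_g=0}\frac1N\sum_c e^{-\Lambda_{g,c}}\Big].\tag{2}$$

By the chain rule for relative entropy, for every $\theta$,

$$\mathbb E_\theta\sum_{g:\theta_g=0}\frac1N\sum_c\Lambda_{g,c}\le\kappa T.\tag{3}$$

Let $Z$ be the sum in (3) with each $\Lambda$ replaced by $\max(\Lambda,0)$. Since $\max(\Lambda,0)\le\Lambda+e^{-\Lambda}$ and $\mathbb E_\theta e^{-\Lambda}=1$, we have $\mathbb EZ\le\kappa T+G$.

Let $G_0$ be the number of zero coordinates. With probability at least $\frac12-\frac14-\frac18=\frac18$, we simultaneously have $G_0\ge G/2$, $\hat\theta=\theta$ and $Z\le8(\kappa T+G)$. By Jensen's inequality, the sum in (2) is at least $G_0e^{-Z/G_0}$. Therefore $\delta\ge\frac G{16}e^{-16(\kappa T/G+1)}$, and so

$$\ln(G/\delta)\le16\kappa T/G+19.$$

At $\theta=0$, data processing gives $\mathbb E_0\Lambda_{g,c}\ge\mathrm{kl}(\frac34,\frac14)>\frac12$ for all $g,c$. By (3), $\kappa T/G\ge\frac12$. Hence $\ln(G/\delta)\le54\kappa T/G$. ∎

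In all applications we bound $\kappa$ using

$$\mathrm{kl}\Big(\frac{1+d}2,\frac{1+d'}2\Big)\le\frac{(d-d')^2}{1-d'^2}.\tag{4}$$

### B.2. Proof for Theorem 3

Let $m=\min(n,\lfloor1/(5\sqrt\epsilon)\rfloor)\ge2$. On $m$ elements, define

$$d_0(i,j)=\frac14+\frac{2m(j-i)-(j-i)^2}{4m^2}\in\Big[\frac14,\frac12\Big]\qquad(i<j).$$

Singletons and the full interval have mass at least $1/4$. Intervals with $1<l<r<m$ have mass $1/(2m^2)$. The remaining intervals have mass at least $3/(4m^2)$. Thus every mass is at least $1/(2m^2)>12\epsilon$.

Add $0$ or $6\epsilon$ to each off-diagonal entry, independently. Each mass changes by at most $12\epsilon$, so all masses stay nonnegative.

Stack $\lfloor n/m\rfloor$ such blocks and then the leftover elements, one at a time. By Lemma 1, all the resulting models are limits of BTL panels with one fixed order. Any two of them differ by $3\epsilon$ in some probability.

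Lemma 2 now applies with $N=1$, with $\kappa=\mathcal O(\epsilon^2)$ by (4), and with $G=\lfloor n/m\rfloor\binom m2\ge nm/8$. Since $G/\delta\ge\max(4,n/(4\delta))$, we have $\ln(G/\delta)\ge\frac12\ln(n/\delta)$. The bound follows. ∎

## C. Upper bound for SST+SQI

### C.1. Proof for Lemma 4

We use Theorem 9 of Falahatgar et al. (2018). It states that under SST+STI there is an algorithm that, with probability $\ge1-1/n$, makes $\mathcal O(n\xi^{-2}\log n)$ comparisons and lists the elements so that $\tilde p_{x,y}\le\xi$ whenever $x$ is listed after $y$. We have reversed their list so that it starts from the best element.

Extend $d$ symmetrically. By SST and STI, it satisfies the triangle inequality on all triples, and its balls are intervals. Moreover,

$$|2\tilde p_{a_i,a_k}-2\tilde p_{a_j,a_k}|\le2d(i,j)\quad\text{for all }i,j,k.\tag{5}$$

Indeed, if $k$ lies between $i$ and $j$, the left side is $d(i,k)+d(k,j)\le2d(i,j)$. Otherwise it is $|d(i,k)-d(j,k)|\le d(i,j)$.

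Call a listing *$\gamma$-sorted* if $d(i,j)\le\gamma$ for every pair $a_i,a_j$ that it inverts. We claim that if such a listing puts $a_i$ in position $s$, then $d(s,i)\le\gamma$. Suppose $i>s$. Some $a_r$ with $r\le s$ must be listed after position $s$, so $d(s,i)\le d(r,i)\le\gamma$. The case $i<s$ is symmetric.

Let $\gamma=\eta/16$. Run the ranking algorithm with $\xi=\gamma/2$ an odd number $K$ of times, halting each run at its budget with an arbitrary listing if necessary. A majority of the listings are $\gamma$-sorted, except with probability $2^Kn^{-K/2}\le n^{-K/4}$. This is at most $\delta/2$ for some $K=\mathcal O(\log(n/\delta)/\log n)$, which gives the stated cost.

Let $m(i)$ be the median position of $a_i$ over the runs, and list the elements by $m(i)$. By the claim, $m(i)$ lies in the interval $I_i=\{s:d(s,i)\le\gamma\}$, which also contains $i$. If the new listing inverts $i<j$, then $m(j)\le m(i)$, so $I_i$ and $I_j$ intersect and $d(i,j)\le2\gamma$.

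The new listing is therefore $2\gamma$-sorted. By the claim, each element is within $2\gamma$ of the true occupant of its position. Two applications of (5) bound the error by $8\gamma=\eta/2$. ∎

### C.2. Proof for Lemma 5

If a point receives the value $\hat f(l)$ in line 5, its true value lies between $f(l)$ and $f(r)$. Both are within $4\zeta$ of $\hat f(l)$.

An interval is split only if $|f(l)-f(r)|>\zeta$. By monotonicity, the number of splits at depth $k$ is at most $\min(2^k,v/\zeta)\le2^{k/4}(v/\zeta)^{3/4}$. Splits occur only when $2^k<b$, and $\sum_{2^k<b}2^{k/4}\le7b^{1/4}$. Each split evaluates one new point, and no point is evaluated twice. ∎

### C.3. Proof for Lemma 6

If $t\le1$, the algorithm makes $b^2=w^2t^2$ queries, each with error at most $\eta$. Assume $t>1$, and let $\varphi(i)=d(i,\min R)$. The rows and $\varphi$ are monotone by SST.

For $i\le i'$ in $L$, the function $d(i,\cdot)-d(i',\cdot)$ on $R$ is nonnegative by SST and nonincreasing by SQI. Its largest value is $\varphi(i)-\varphi(i')$. Since $\hat\varphi$ is within $4\eta$ of $\varphi$, the difference between rows $i$ and $r_k(i)$ is monotone, with both magnitude and variation at most

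$$\tau_k+8\eta\le9\tau_k.$$

Two queries evaluate this difference within $2\eta$.

*Accuracy.* By Lemma 5, the errors of $E_1,E_2,E_3$ are at most $4\eta,12\eta,20\eta$. Replacing row $i$ by row $r_3(i)$ adds at most $9\eta$.

*Queries.* Recall that $b=tw$ and $\eta=w^{-2}$. We have $|N_k|\le b$ and $|N_k|=\mathcal O(1+1/\tau_k)$. Lemma 5 gives the following costs.

- Learning $\varphi$, or one row of $N_1$, costs $\mathcal O(\min(b,w^{3/2}b^{1/4}))$. Since $|N_1|=\mathcal O(1+wt^{-1/6})$, these steps cost $\mathcal O(w^{7/4}t^{1/4}+w^2t^{5/6})$ in total.
- There are $\mathcal O(wt^{1/2})$ rows in $N_2$. Each costs $\mathcal O((\tau_1/\eta)^{3/4}b^{1/4})=\mathcal O(wt^{3/8})$.
- If $t\le w^2$, then $\tau_2=t^{-1/2}/w$. Each of the at most $tw$ rows in $N_3$ then costs $\mathcal O((\tau_2/\eta)^{3/4}b^{1/4})=\mathcal O(wt^{-1/8})$.
- If $t>w^2$, then $\tau_2=\eta$. Each of the $\mathcal O(w^2)$ rows in $N_3$ then costs $\mathcal O(b^{1/4})=\mathcal O(t^{3/8})$.

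Each total is $\mathcal O(w^2t^{7/8})$. ∎

### C.4. Proof for Theorem 7

Repeating the last index preserves SST and SQI. Every pair $i<j$ lies in exactly one square. By Lemmas 4 and 6, the error in $2\tilde p_{z_i,z_j}$ is at most $29\eta+\eta/2\le2\epsilon$.

There are at most $n/b$ squares of side $b$. As $b$ ranges over the powers of two, the number of queries is

$$\sum_b\frac nb\,\mathcal O\big(w^2\min(t^2,t^{7/8})\big)=\mathcal O(nw)\sum_b\min(t,t^{-1/8})=\mathcal O(nw).$$

The last sum is bounded because $t=b/w$ doubles from one term to the next. Since answers are stored, at most $n^2$ queries are ever sampled. Multiplying by the cost of a query and adding the cost of Lemma 4 gives the result. ∎

## D. Proof for Theorem 8

By Lemma 1, every linear law satisfied by BTL holds under SST+SQI. This proves part 1. For part 2, count SST and STI among the laws.

**Laws as sums of masses.** By Lemma 1, the left side of a law on $k$ indices is an affine function that is nonnegative on the nonempty polyhedron $\{\mu\ge0\}$ of $k$-point arrays. By the affine Farkas lemma, it is a nonnegative combination of masses plus a nonnegative constant. By (1), $1=\sum_r\mu(1,r)$. Hence the law has the form

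$$\sum_{l\le r}\lambda_{l,r}\,\mu(l,r)\ge0,\qquad\lambda_{l,r}\ge0,\tag{6}$$

where the masses are those of the array $(d(i_s,i_t))_{s\le t}$.

Divide the $k$ positions into $q$ consecutive runs, and use a single index throughout each run. From its definition, $\mu(l,r)$ vanishes unless $l$ begins a run and $r$ ends one. In that case it equals the corresponding mass of the $q$-point array. We thus obtain a *reduced inequality* of the form (6) on $q$ indices.

There are finitely many reduced inequalities. The laws imply each of them on all nondecreasing tuples. Conversely, the laws hold if each reduced inequality holds on all strictly increasing tuples.

Call $[l,r]\subseteq[q]$ *inner* if $1<l<r<q$.

**Isolating SQI.** Suppose that some nonzero reduced inequality is supported on inner intervals. Choose an inclusion-minimal $[l,r]$ in its support, and reduce again using the four runs

$$[1,l-1],\quad[l,l],\quad[l+1,r],\quad[r+1,q].$$

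A surviving inner interval is a union of runs that avoids the first and the last. It is therefore contained in $[l,r]$, and equals $[l,r]$ by minimality. What remains is $\mu(2,3)\ge0$ on four indices, which is SQI.

So in part 2, every nonzero reduced inequality puts a positive fraction of its total weight on intervals that are not inner. Let $\rho\in(0,1]$ be the smallest such fraction.

**Lower bound.** Let $\epsilon\le\rho/96$ and $m=\min(n,\lfloor\rho/(48\epsilon)\rfloor)\ge2$. On $m$ elements, set

$$d_0(i,j)=\frac14+\frac{j-i}{4m}\qquad(i<j).$$

On any strictly increasing tuple, inner intervals have mass $0$ and all other intervals have mass at least $1/(4m)$.

Add $0$ or $6\epsilon$ to each off-diagonal entry, independently. Each mass changes by at most $12\epsilon$. The left side of each reduced inequality is then at least

$$\Big(\frac{\rho}{4m}-12\epsilon\Big)\sum_{l\le r}\lambda_{l,r}\ge0.$$

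All these blocks therefore belong to $\mathcal C$.

If $n\le1/\epsilon$, then $m\ge\rho n/96$, and we use one block. If $\mathcal C$ is closed under stacking, we may use $\lfloor n/m\rfloor$ blocks for any $n$. In either case, duplicate the last element until there are $n$ elements. Lemma 2 applies with $N=1$, $\kappa=\mathcal O(\epsilon^2)$ and $G=\Omega(n\min(n,1/\epsilon))$, giving the lower bound.

**Upper bound.** This is the SST+STI bound of Falahatgar et al. (2018). We give a short version that covers every $\delta$, using the queries of Section 4.2.1.

For each threshold $s\in\{\eta,2\eta,\dots,\lceil1/\eta\rceil\eta\}$, start at $(i,j)=(1,1)$. Increase $i$ if the answer at $(i,j)$ is at least $s$, and increase $j$ otherwise. Stop when $j>n$. The walk keeps $i\le j$ and makes at most $2n$ queries.

By SST, leaving row $i$ certifies $d(i,j')\ge s-\eta$ for all $j'\ge j$. Leaving column $j$ certifies $d(i',j)<s+\eta$ for all $i\le i'\le j$. Every pair receives one of these certificates. Assign to each pair the largest $s$ for which it received the first kind, or $0$ if there is none. The error is at most $2\eta$.

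With $\eta=\epsilon/15$, this uses $\mathcal O(n\min(n,1/\epsilon))$ distinct queries and attains the required accuracy. ∎

## E. One judge and two judges

### E.1. Proof for Theorem 9

Use the queries and dyadic squares of QUAD-PROB, with $\eta=\epsilon/15$. For each square $L\times R$, let $m=\max L$. Apply MONO-FIT to $d(\cdot,m)$ on $L$ and to $d(m,\cdot)$ on $R$, obtaining estimates $\hat d$ within $4\eta$. The number of queries is

$$\sum_b\frac nb\,\mathcal O\big(\min(b,\eta^{-3/4}b^{1/4})\big)=\mathcal O\Big(n\log\frac1\eta\Big).$$

Give $(i,j)\in L\times R$ the *type* $(\lfloor\hat d(i,m)/\eta\rfloor,\lfloor\hat d(m,j)/\eta\rfloor)$. Across all squares there are $\mathcal O(\eta^{-2})$ types. Query one pair of each type, and use its answer for all pairs of that type.

Monotonicity and concavity give $|F(x+y)-F(x'+y)|\le|F(x)-F(x')|$ for $x,x',y\ge0$. Applying this twice,

$$|F(x+y)-F(x'+y')|\le|F(x)-F(x')|+|F(y)-F(y')|.$$

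For two pairs of the same type, each term on the right is at most $9\eta$. Every $d(i,j)$ is therefore estimated within $19\eta$, and Lemma 4 completes the proof. ∎

### E.2. Proof for Theorem 10

The upper bound follows from Theorem 7. For the lower bounds, note that each of the three links tends to $1$, has $F(5/2)<1$, and satisfies

$$c_1\le-F''\le c_2\ \text{ on }[3/2,5/2],\qquad|F''(x)|\le c_3x\ \text{ on }[0,1/2],$$

for constants $c_1,c_2>0$ and $c_3\ge0$. For the trapezoidal link, $c_3=0$.

Let $h=\sqrt{2\epsilon/c_1}$. Take $b=\lfloor1/(6h)\rfloor$ for the trapezoidal link and $b=\lfloor\epsilon^{-1/3}\rfloor$ for the other two. For small $\epsilon$, we have $3hb\le1/2$ and $1\le b\le\sqrt n/2$.

**One block.** Let $A=\{1,\dots,b\}$ and $B=\{b+1,\dots,2b\}$. For $1\le i\le b$, set $y_i=3hi$ and $y_{b+i}=2+3hi$. The two judges place element $i$ at $y_i\pm hv_i$.

In the null state, $v=0$ on $A$ and $v=1$ on $B$. There are $N=b^2$ alternatives, one for each $(\alpha,\beta)\in A\times B$, obtained by setting $v_\alpha=2$ and $v_\beta=-1$. Consecutive values of $y$ differ by at least $3h$ and offsets differ by at most $3$. Hence both judges respect the order in every state.

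The panel has $d(i,j)=\Psi(y_j-y_i,|v_j-v_i|)$, where

$$\Psi(y,k)=\frac{F(y+kh)+F(y-kh)}2=F(y)+\frac12\int(kh-|z|)_+\,F''(y+z)\,dz.$$

The kernel $\frac12(kh-|z|)_+$ is nondecreasing in $k$ and has integral $k^2h^2/2$.

**Pairs between the groups.** A pair in $A\times B$ is changed by exactly one alternative, under which $|v_j-v_i|$ goes from $1$ to $3$. All arguments of $F$ lie in $[3/2,5/2]$, so the change in $d$ has magnitude between $4c_1h^2=8\epsilon$ and $4c_2h^2$.

Any two states therefore differ by at least $4\epsilon$ in some probability. By (4), the divergence of such a pair, averaged over the alternatives, is $\mathcal O(\epsilon^2/b^2)$.

**Pairs inside a group.** Such a pair is changed by at most a fraction $2/b$ of the alternatives, under which $|v_j-v_i|$ goes from $0$ to $2$. All arguments of $F$ lie in $[0,3hb]$, so $d$ changes by at most $2h^2\cdot3c_3hb$.

By (4), the average divergence is $\mathcal O(c_3^2\epsilon^3b)$. This is zero for the trapezoidal link. For the other two links it is $\mathcal O(\epsilon^2/b^2)$, because $b^3\le1/\epsilon$.

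**Many blocks.** Take $G=\lfloor n/(2b)\rfloor\ge\lfloor\sqrt n\rfloor$ blocks with independent states, and treat each leftover element as a block of its own. Let the gaps between blocks tend to infinity for both judges. The stacked models are thus limits of two-judge panels with one fixed order.

Lemma 2 applies with $\kappa=\mathcal O(\epsilon^2/b^2)$ and gives

$$T=\Omega\Big(\frac{Gb^2}{\epsilon^2}\log\frac G\delta\Big)=\Omega\Big(\frac{nb}{\epsilon^2}\log\frac n\delta\Big).$$

Substituting the two values of $b$ proves the theorem. ∎
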